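# A Short Proof of Global Convergence for Neural Networks under the Mean-Field Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Vanden-Eijnden and Bruna gave a linear-rate convergence guarantee for gradient flow on wide neural networks under the mean-field scaling, assuming that the embedded inputs have a positive definite Gram matrix. We give a short proof of it. The dynamics are handled by one observation: a Lipschitz count of the active neurons, minus a multiple of the norm of the residual, never decreases. This recovers their results for fixed embeddings, random embeddings and partially-trained three-layer networks, with the same activations and the same order of rate. One clause of the original statements needs a correction: the constants cannot be independent of the sample size $n$ for arbitrary labels. We prove this by a counterexample, which also shows that our width condition has the optimal order in $n$.

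## 1 Introduction

Gradient methods routinely fit the training data of a wide neural network (NN), although the loss is not convex. Under the Neural Tangent Kernel scaling, the reason is that the network stays close to its linearization [9, 7, 5]. Under the mean-field (MF) scaling the features keep moving however wide the network is, and general convergence results concern the infinite-width limit [4, 11].

Chen, Vanden-Eijnden and Bruna [2] obtained a finite-width guarantee with a linear rate under the MF scaling. Their activation need only be Lipschitz, with slope bounded away from zero on some interval, called the *active region*. The difficulty is to show that every data point keeps enough neurons in this region. The number of such neurons is discontinuous in the weights, so they control it indirectly. They pass to a smaller interval, bound the displacement of the neurons by the length of the trajectory, count escapes by Markov's inequality, and solve a differential inequality for an auxiliary process.

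In this work, we count the active neurons with a Lipschitz weight. This count can be differentiated along the flow and compared directly with the residual, so none of those intermediate constructions is needed.

### 1.1 Summary of main contributions

We consider gradient flow (GF) on the squared loss over $n$ data points.

1. We prove the main theorem of [2] from a monotonicity lemma (Lemma 1) and two standard tail bounds at initialization. Appendices B and C contain the whole proof. The results for random embeddings follow by conditioning.
2. We show that Theorems 1–3 of [2] are false as printed, because they assert constants independent of $n$ for all labels (Proposition 1). Our statements correct this. They give constants independent of $n$ when, for instance, the labels have mean square bounded below. The counterexample is not used in the convergence proof.

### 1.2 Related works

**Convergence under the MF scaling.** The closest work is [2]. We take two ideas from it: the active neurons yield a Polyak–Łojasiewicz (PL) inequality [14, 10], and they can be lost only at the price of a decrease in the square root of the loss. We use none of its lemmas. The sequel [3] proves a linear rate in an infinite-width limit. For ReLU networks with both layers trained, [6] shows that logarithmic width suffices if the inputs are very weakly correlated.

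**Local PL arguments.** Bounding the speed of a GF by the decrease of $\sqrt{\mathcal L}$ goes back to Łojasiewicz [10]. The criteria of Oymak and Soltanolkotabi [13], Chatterjee [1], and Gassiat and Suciu [8, Proposition 2.2] use this bound to confine the trajectory to a ball on which a PL inequality holds. The potentials in [13, 8] combine $\sqrt{\mathcal L}$ with the distance from initialization or with the path length. These criteria assume regularity of the gradient, and the inequality on the ball must still be proved. Our potential belongs to the same family, but it contains a lower bound for the PL constant itself, so it needs no ball, exit time or path length.

**Lipschitz quantities in place of activation patterns.** Nguyen [12] shortened the convergence proof for deep ReLU networks by following the outputs of the last hidden layer, which are Lipschitz in the weights. That argument relies on training the output layer. Here the output layer is frozen, and we follow a Lipschitz minorant of $|\sigma'|$.

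## 2 Problem setup

### 2.1 Model

We write $\langle\cdot\rangle=\frac1m\sum_{i=1}^m$ for the average over neurons and $\|\cdot\|$ for the Euclidean norm. Given an embedding $\Phi$ of the inputs into $\mathbb R^D$, the model is

$$
f(x)=\big\langle c_i\,\sigma(h_i(x))\big\rangle,\qquad h_i(x)=\frac{w_i\cdot\Phi(x)}{\sqrt D},
$$

with $c_i\in\mathbb R$ and $w_i\in\mathbb R^D$.

**Fixed embedding.** Here $\Phi$ is deterministic. The choice $D=d$ and $\Phi(x)=x\in\mathbb R^d$ gives a shallow NN.

**High-dimensional random embedding.** Here $\Phi$ is random and independent of the initial weights. If its coordinates are $\phi_j(x)=\sigma(z_j\cdot x/\sqrt d)$, with $z_j$ i.i.d. of law $\pi_z$, the model is the partially-trained three-layer (P-3L) NN.

### 2.2 Training with gradient flow

For training data $(x_a,y_a)_{a\le n}$, put

$$
v_a=\frac{\Phi(x_a)}{\sqrt D},\qquad h_{ia}=w_i\cdot v_a,\qquad e_a=f(x_a)-y_a,\qquad R=\|e\|,\qquad \mathcal L=\tfrac12R^2 .
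$$

The Gram matrix $G_{ab}=v_a\cdot v_b$ has least and greatest eigenvalues $\lambda$ and $\Lambda$. Its least and greatest diagonal entries are $G_{\min}$ and $G_{\max}$.

**Assumption 1.** The $c_i$ are i.i.d. uniform on $\{-\hat c,\hat c\}$, where $\hat c>0$, and are not trained.

Let $\sigma$ be Lipschitz, and set $\sigma'=0$ where the derivative does not exist. The GF equation is

$$
\dot w_i=-c_i\sum_{a}e_a\,\sigma'(h_{ia})\,v_a. \tag{1}
$$

A solution is a locally absolutely continuous curve satisfying (1) for almost every $t$. Our results hold for every solution, and identities between time derivatives are meant almost everywhere. The chain rule (see Appendix A for nonsmooth $\sigma$) gives

$$
\dot{\mathcal L}=\Big\langle c_i\sum_a e_a\sigma'(h_{ia})\,v_a\cdot\dot w_i\Big\rangle=-V^2,\qquad V:=\big\langle\|\dot w_i\|^2\big\rangle^{1/2}. \tag{2}
$$

## 3 Convergence analysis

### 3.1 Models with a fixed embedding

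The remaining assumptions are also those of [2].

**Assumption 2.** The activation $\sigma$ is $L_\sigma$-Lipschitz. On some nonempty open interval $I$, it is differentiable with $|\sigma'|\ge K>0$.

**Assumption 3.** The initial weights $w_i^0$ are i.i.d. standard Gaussian vectors, independent of the $c_i$.

Throughout, $\delta\in(0,1)$ and $n/\delta\ge2$. The second condition is automatic for $n\ge2$.

**Theorem 1 (Fixed embedding).** *Let Assumptions 1–3 hold and let $\lambda>0$. There are $c_1,C_1,r>0$, depending only on $I,K,L_\sigma,|\sigma(0)|,G_{\min},G_{\max}$, with the following properties.*

*(a) If*

$$
\hat c\ge c_1\frac{\|y\|}{\sqrt\lambda}\qquad\text{and}\qquad m\ge C_1\frac n\lambda\log\frac4\delta, \tag{3}
$$

*then, with probability at least $1-\delta$,*

$$
\mathcal L_t\le\mathcal L_0\,e^{-r\hat c^2\lambda t}\qquad\text{for all }t\ge0. \tag{4}
$$

*(b) In particular, the same conclusion holds if*

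$$
\hat c\ge\hat c_0\frac\Lambda\lambda\qquad\text{and}\qquad m\ge C(1+\hat c^2)\log\frac n\delta, \tag{5}
$$

*where $C=3C_1$ and $\hat c_0=\max\{c_1\|y\|,\sqrt n\}/\sqrt\Lambda$.*

The proof is in Appendix C. Its idea is to weight each neuron by its depth inside the active region. Define

$$
\chi(u)=\min\{1,\operatorname{dist}(u,\mathbb R\setminus I)\},\qquad \alpha=\min_a\big\langle\chi(h_{ia})^2\big\rangle^{1/2},
$$

with $\chi\equiv1$ if $I=\mathbb R$. Since $|\sigma'|\ge K\chi$, the speed $V$ is at least a multiple of $\alpha R$. Since $\chi$ is $1$-Lipschitz, $V$ is also at least a multiple of $|\dot\alpha|$. Multiplying these two bounds and using (2) gives the following deterministic statement.

**Lemma 1.** *Let Assumption 2 hold, let $\lambda>0$, and let $|c_i|=\hat c$ for all $i$. Put $\gamma=2\sqrt{G_{\max}}/(\hat cK\sqrt\lambda)$. Along any solution of (1), the quantity $\alpha^2-\gamma R$ is nondecreasing, and*

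$$
\mathcal L_t\le\mathcal L_0\exp\big(-2K^2(\alpha_0^2-\gamma R_0)\,\hat c^2\lambda\,t\big).
$$

It then remains to bound $\alpha_0$ from below and $R_0$ from above.

**Comparison with the original statement.** Conditions (5) and conclusion (4) are those of [2, Theorem 1]. That theorem allows the constants to depend on $\|y\|$ and asserts that they do not depend on $n$. Our $r$ and $C$ depend on neither. Moreover, if

$$
n\le\theta\,(\|y\|^2+\Lambda) \tag{6}
$$

for a constant $\theta$, then $\hat c_0^2\le\theta+(c_1^2+\theta)\|y\|^2/G_{\max}$, which is also free of $n$. Condition (6) holds whenever the labels have mean square at least $1/\theta$.

Without a condition of this kind the assertion is false, as Section 4 shows. The gap is in the proof of [2, Lemma 2], which claims that $\mathcal L_0\le\|y\|^2$ with high probability. Its union bound passes from $\sum_af^0(x_a)^2\ge\|y\|^2$ to $\max_a|f^0(x_a)|\ge\|y\|$ and so drops a factor $\sqrt n$. On the event $\mathcal L_0\le\|y\|^2$, our proof also needs only logarithmic width (see the remark in Appendix C).

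We have also made explicit the dependence on $|\sigma(0)|$ and the convention $n/\delta\ge2$. Both are needed. For $\sigma=b+\tanh$ and odd $m$, we have $|f|\ge\hat c(b/m-1)$, so fixed labels cannot be fitted when $b$ is large. For $n=1$ and $\delta$ near $1$, (5) would allow $m=1$, and fitting is then impossible for $b=2$ and $\hat c>\|y\|$.

#### 3.1.1 Example: Shallow neural networks when $n\le d$

For a shallow NN, $G_{ab}=x_a\cdot x_b/d$. Thus $\lambda>0$ exactly when the inputs are linearly independent.

**Corollary 1 (Shallow NN).** *Let Assumptions 1–3 hold and let $x_1,\dots,x_n$ be linearly independent. Under (3) or (5), the shallow NN satisfies (4) with probability at least $1-\delta$.*

### 3.2 Models with a high-dimensional random embedding

A random embedding can make $G$ positive definite even when $n>d$. We use the same concentration hypothesis as [2].

**Condition 1.** There is a deterministic positive definite matrix $\bar G$ such that, for all $\delta,u>0$, we have $\mathbb P(\|G-\bar G\|_{\rm op}>u)<\delta$ once $D\ge D_{\min}(\delta,u)$.

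Let $\bar\lambda$ and $\bar\Lambda$ be the least and greatest eigenvalues of $\bar G$.

**Theorem 2 (High-dimensional random embedding).** *Let Assumptions 1–3 and Condition 1 hold, and let $D\ge D_{\min}(\delta/2,\bar\lambda/2)$. Then both parts of Theorem 1 hold with $\bar G,\bar\lambda,\bar\Lambda$ in place of $G,\lambda,\Lambda$. The rate in (4) may be taken to be $r\hat c^2\max\{\lambda,\bar\lambda\}$.*

#### 3.2.1 Example: Partially-trained three-layer neural networks

For the P-3L NN, let

$$
\bar G_{ab}=\mathbb E_{z\sim\pi_z}\big[\sigma(z\cdot x_a/\sqrt d)\,\sigma(z\cdot x_b/\sqrt d)\big].
$$

**Assumption 4.** The law $\pi_z$ is sub-Gaussian and $\bar G$ is positive definite.

Let $\nu$ be the largest sub-Gaussian norm of the variables $z\cdot x_a/\sqrt d$. If $\|x_a\|\le\sqrt d$, a normalization implicit in the proof in [2], then $\nu$ is at most the sub-Gaussian norm of $\pi_z$.

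**Theorem 3 (P-3L NN).** *Let Assumptions 1–4 hold. There is $C_2>0$, depending only on $L_\sigma,|\sigma(0)|,\nu$, such that the conclusions of Theorem 2 hold whenever $D\ge C_2n^2\log(n/\delta)/\bar\lambda^2$.*

Both theorems are proved in Appendix D. For ReLU and standard Gaussian $z$, we have $\mathbb E\phi_j(x_a)=\sqrt{\bar G_{aa}/\pi}$. Testing $\bar G$ on the all-ones vector and applying Jensen's inequality gives $\bar\Lambda\ge n\bar G_{\min}/\pi$. In this case (6) holds for all labels, and we obtain [2, Theorem 3] with constants independent of $n$.

## 4 A lower bound on the width

Let $n=N+1$ and index the data by $0,\dots,N$. Let $G^\star$ have unit diagonal, entries $G^\star_{0b}=G^\star_{b0}=1/(2\sqrt N)$ for $b\ge1$, and zeros elsewhere. Its extreme eigenvalues are $1/2$ and $3/2$, so it is the Gram matrix of a shallow NN with $d=n$.

**Proposition 1.** *Let $G=G^\star$, $\sigma=1+3\tanh$ and $y=(1,0,\dots,0)$, and let Assumptions 1 and 3 hold. Fix $\hat c\ge1$ and $\rho>0$. If $m\to\infty$ and $m/n\to0$, then*

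$$
\mathbb P\big(\mathcal L_t\le\mathcal L_0e^{-\rho t}\text{ for all }t\ge0\big)\to0 .
$$

The mechanism is as follows. The imbalance of the signs of the $c_i$ shifts all outputs by a common amount of order $m^{-1/2}$. Removing this shift at the points $1,\dots,N$ moves the pre-activations at the point $0$ by order $\sqrt{N/m}$, which saturates them. The proof is in Appendix E.

In this example, every quantity on which the constants of [2, Theorem 1] may depend is fixed, and so is $\Lambda/\lambda$. A large fixed $\hat c$, together with $\delta=1/2$ and $m=\lceil\sqrt n\rceil$, therefore contradicts that statement for large $n$. Appendix E.1 extends the example to [2, Theorems 2 and 3]. For the same $\hat c$ and $\delta$, Theorem 1(a) applies as soon as $m$ is a large multiple of $n$. Hence the order of $n$ in (3) is optimal.

## 5 Conclusions and limitations

The convergence guarantees of [2], with their dependence on $n$ corrected, follow from the monotonicity of $\alpha^2-\gamma R$. Like [2], we work in continuous time with frozen output weights, and we do not study the existence of solutions for nonsmooth activations. Our lower bound uses a saturating activation and rules out a rate uniform in $n$. It leaves open slower convergence, and smaller widths for particular activations.

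## Appendix A. Additional notations and standard facts

The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{X^2/s^2}\le2\}$. We use three facts from [15, Chapter 2], in which $A$ is an absolute constant.

- **Hoeffding.** If the $X_i\in[0,1]$ are i.i.d. and $u>0$, then $\mathbb P(\langle X_i\rangle\le\mathbb EX_1-u)\le e^{-2mu^2}$.
- **Sub-Gaussian sums.** If the $X_i$ are i.i.d. and centered, then $\|\langle X_i\rangle\|_{\psi_2}\le A\|X_1\|_{\psi_2}/\sqrt m$.
- **Bernstein.** Let $(X_j,Y_j)_{j\le D}$ be i.i.d. pairs with $\|X_1\|_{\psi_2},\|Y_1\|_{\psi_2}\le S$. For $0<u\le S^2$, we have $\mathbb P\big(|\frac1D\sum_jX_jY_j-\mathbb EX_1Y_1|>u\big)\le2e^{-Du^2/(AS^4)}$.

The chain rule in (2) is valid for every Lipschitz $\sigma$. Let $h$ be locally absolutely continuous. At almost every $t$, both $h$ and $\sigma\circ h$ are differentiable, and $\sigma(h(t+s))=\sigma(h(t)+s\dot h(t))+o(s)$. If $\dot h(t)=0$, the derivative of $\sigma\circ h$ vanishes. Otherwise $\sigma$ is differentiable at $h(t)$. In both cases the derivative equals $\sigma'(h(t))\dot h(t)$.

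## Appendix B. Proof of Lemma 1

By (1), the definition of $\lambda$ and the bound $|\sigma'|\ge K\chi$,

$$
V^2\ge\hat c^2\lambda\sum_ae_a^2\big\langle\sigma'(h_{ia})^2\big\rangle\ge\hat c^2\lambda K^2\alpha^2R^2. \tag{7}
$$

The function $\chi$ is $1$-Lipschitz and $\|v_a\|^2\le G_{\max}$. By the triangle inequality, each $\langle\chi(w_i\cdot v_a)^2\rangle^{1/2}$ is therefore $\sqrt{G_{\max}}$-Lipschitz in the weights, for the norm $\langle\|w_i\|^2\rangle^{1/2}$. So is their minimum $\alpha$. Hence $\alpha$ is locally absolutely continuous in $t$, with $|\dot\alpha|\le\sqrt{G_{\max}}\,V$.

While $R>0$, (7) and (2) give

$$
\Big|\frac{d}{dt}\alpha^2\Big|\le2\sqrt{G_{\max}}\,\alpha V\le\gamma\frac{V^2}{R}=-\gamma\dot R .
$$

If $R$ reaches $0$, the solution is constant from then on, by (2). Thus $\alpha^2-\gamma R$ is nondecreasing, and in particular $\alpha_t^2\ge\alpha_0^2-\gamma R_0$. Now (2) and (7) give $\dot{\mathcal L}\le-2K^2(\alpha_0^2-\gamma R_0)\hat c^2\lambda\,\mathcal L$, and Grönwall's inequality finishes the proof. ∎

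## Appendix C. Proof of Theorem 1

Let $Z$ be a standard Gaussian variable, and let $p$ be the minimum of $\mathbb E\chi(\sqrt sZ)^2$ over $s\in[G_{\min},G_{\max}]$. This function of $s$ is continuous and positive, so $p>0$. Set

$$
r=\frac{K^2p}2,\qquad c_1=\frac{16\sqrt{G_{\max}}}{Kp},\qquad B=2A\big(|\sigma(0)|+L_\sigma\sqrt{G_{\max}}\big),\qquad C_1=\max\Big\{c_1^2B^2,\frac{2G_{\max}}{p^2}\Big\}.
$$

**(a)** By Lemma 1, conclusion (4) follows from

$$
\alpha_0^2\ge p/2\qquad\text{and}\qquad R_0\le2\hat c\sqrt\lambda/c_1, \tag{8}
$$

because the second inequality says that $\gamma R_0\le p/4$.

For each $a$, the $h^0_{ia}$ are i.i.d. $\mathcal N(0,G_{aa})$. By Hoeffding's inequality and a union bound, the first inequality in (8) fails with probability at most $ne^{-mp^2/2}$. By (3) and $\lambda\le G_{\max}$, this is at most $n(\delta/4)^n\le\delta/2$.

For each $a$, the variables $c_i\sigma(h^0_{ia})$ are i.i.d., centered, and at most $\hat c(|\sigma(0)|+L_\sigma|h^0_{ia}|)$ in absolute value. Hence $\|f^0(x_a)\|_{\psi_2}\le\hat cB/\sqrt m$. Write $F=(f^0(x_a))_a$. By convexity,

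$$
\mathbb E\exp\frac{m\|F\|^2}{n\hat c^2B^2}\le\frac1n\sum_a\mathbb E\exp\frac{mf^0(x_a)^2}{\hat c^2B^2}\le2 .
$$

So, outside an event of probability at most $\delta/2$,

$$
\|F\|^2\le\hat c^2B^2\frac nm\log\frac4\delta\le\frac{\hat c^2\lambda}{c_1^2}.
$$

Since $R_0\le\|F\|+\|y\|$ and $\|y\|\le\hat c\sqrt\lambda/c_1$, the second inequality in (8) follows.

**(b)** Under (5), we have $\hat c\sqrt\lambda\ge\hat c_0\sqrt\Lambda=\max\{c_1\|y\|,\sqrt n\}$. Together with $\log(4/\delta)\le3\log(n/\delta)$, this gives (3). ∎

**Remark.** If $\mathcal L_0\le\|y\|^2$, the second inequality in (8) follows from $\hat c\ge c_1\|y\|/\sqrt\lambda$ alone. For such $\hat c$ and $m\ge2p^{-2}\log(n/\delta)$, the probability that $\mathcal L_0\le\|y\|^2$ while (4) fails is therefore at most $\delta$.

## Appendix D. Proofs of Theorems 2 and 3

**Theorem 2.** With probability at least $1-\delta/2$,

$$
\|G-\bar G\|_{\rm op}\le\bar\lambda/2. \tag{9}
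$$

On this event, $\lambda\ge\bar\lambda/2$ and every $G_{aa}$ lies in $[\bar G_{\min}/2,\,2\bar G_{\max}]$. The preceding proofs use $G_{\min}$ and $G_{\max}$ only as bounds on the diagonal, so we may compute $c_1,C_1,r$ from this deterministic interval.

Condition on $\Phi$ and apply Theorem 1(a) with $\delta/2$. Since $\log(8/\delta)\le\frac32\log(4/\delta)$ and $\lambda\ge\frac12\max\{\lambda,\bar\lambda\}$, this proves part (a) with the constants $\sqrt2c_1$, $3C_1$ and $r/2$. Part (b) follows from it as before. ∎

**Theorem 3.** It suffices to show that (9) has probability at least $1-\delta/2$. We have $\|\phi_j(x_a)\|_{\psi_2}\le S:=2|\sigma(0)|+L_\sigma\nu$, and therefore $\bar\lambda\le\bar G_{aa}\le S^2$. The operator norm of an $n\times n$ matrix is at most $n$ times its largest entry in absolute value. Bernstein's inequality with $u=\bar\lambda/(2n)$ thus shows that (9) fails with probability at most

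$$
2n^2\exp\Big(-\frac{D\bar\lambda^2}{4An^2S^4}\Big).
$$

This is at most $\delta/2$ for $C_2=16AS^4$, because $\log(4n^2/\delta)\le4\log(n/\delta)$. ∎

## Appendix E. Proof of Proposition 1

**Normalization.** Write $\varphi=3\tanh$ and $s=\varphi'$. The function $\varphi$ is odd, and $s$ is even, positive, bounded and Lipschitz. Put

$$
\epsilon_i=c_i/\hat c,\qquad\beta=\langle\epsilon_i\rangle,\qquad g_{ia}=\epsilon_ih_{ia},\qquad u_a=e_a/\hat c .
$$

With $\hat c^2t$ as the new time, the dynamics are

$$
u_a=\beta+\langle\varphi(g_{ia})\rangle-y_a/\hat c,\qquad\dot g_{ia}=-\sum_{b=0}^NG^\star_{ab}\,s(g_{ib})\,u_b. \tag{10}
$$

In particular $|u_a|\le5$. The vectors $g_i^0$ are i.i.d. $\mathcal N(0,G^\star)$ and independent of the signs $\epsilon_i$.

Let $M=\sqrt{N/m}$ and $T=\sqrt M$. Then $M\to\infty$, $M=o(\sqrt N)$ and $T=o(M)$. Let $E$ be the event in the proposition. Below, $O_P$ and $o_P$ denote bounds in probability for quantities multiplied by $\mathbf 1_E$, and these bounds are uniform in $i$.

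Each $f^0(x_a)/\hat c$ is centered with variance at most $16/m$, so $\|u^0\|=O_P(M)$. On $E$, the norm $\|u^t\|$ decays exponentially at a fixed rate. Together with (10) and $\|G^\star\|_{\rm op}=3/2$, this gives

$$
\|u^T\|=o_P(1),\qquad\int_0^\infty\|u^t\|\,dt=O_P(M),\qquad\sup_{i,t}\|g_i^t-g_i^0\|=O_P(M). \tag{11}
$$

From now on, $b$ ranges over $1,\dots,N$. Let $\mu=\mathbb Es(Z)>0$, $k=\mathbb Es(Z)^2>0$ and $U_b=\int_0^Tu_b^t\,dt$.

**The points $b\ge1$.** By (10),

$$
\dot u_b=-k_bu_b+O(N^{-1/2}),\qquad k_b:=\langle s(g_{ib})^2\rangle .
$$

At initialization, $\mathbb E\sum_b(k_b^0-k)^2=O(N/m)$. Since $s^2$ is Lipschitz, (11) then gives $\sup_t\sum_b(k_b^t-k)^2=O_P(M^2)$. Integrate the equation for $u_b$ over $[0,T]$, sum the absolute errors over $b$, and apply the Cauchy–Schwarz inequality:

$$
\sum_b|kU_b-u_b^0|\le\sqrt N\|u^T\|+O_P(M^2)+O(T\sqrt N)=o_P(M\sqrt N). \tag{12}
$$

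**The point $0$.** Integrate (10) for $a=0$. The diagonal term contributes $O(T)$. By (11) and Cauchy–Schwarz, replacing $s(g_{ib}^t)$ by $s(g_{ib}^0)$ in the other terms costs $O_P(M^2/\sqrt N)$. Both errors are $o_P(M)$. Using (12) to replace $U_b$ by $u_b^0/k$, we obtain

$$
g_{i0}^T=g_{i0}^0-\frac1{2k\sqrt N}\sum_bs(g_{ib}^0)\,u_b^0+o_P(M).
$$

Fix $i$ and condition on the signs only. The summands $s(g^0_{ib})u^0_b$ are bounded and independent across $b$. Each has mean $\mu\beta$, because $\varphi$ and $s\varphi$ are odd. Therefore

$$
g_{i0}^T=-M\Big(\frac{\mu}{2k}\sqrt m\,\beta+o_P(1)\Big)+\xi_i,\qquad\mathbb E\xi_i^2=O(1).
$$

By Markov's inequality, the fraction of indices $i$ with $|\xi_i|>\sqrt M$ tends to $0$ in probability. By the central limit theorem, $\sqrt m\,\beta$ converges in law to $Z$, which has no atom at $0$. It follows that

$$
\langle\varphi(g_{i0}^T)\rangle=-3\operatorname{sgn}\beta+o_P(1).
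$$

Since $\beta=o_P(1)$ and $\hat c\ge1$, (10) gives $|u_0^T|\ge2-o_P(1)$ on $E$. Comparing this with the first bound in (11) shows that $\mathbf 1_E\to0$ in probability. ∎

### E.1 Extension to P-3L NNs

We first realize $G^\star$ as $\bar G$. Let $\zeta_1,\dots,\zeta_N$ be independent uniform signs with sum $\Sigma$. Hölder's inequality and $\mathbb E\Sigma^4\le3N^2$ give $\mathbb E|\Sigma|\ge\sqrt{N/3}$, so $q:=\sqrt N/(2\mathbb E|\Sigma|)<1$. Let $\zeta_0$ be a sign whose conditional mean, given the others, is $q\operatorname{sgn}\Sigma$. By symmetry, $\mathbb E\zeta_0\zeta_b=q\,\mathbb E|\Sigma|/N=1/(2\sqrt N)$. Thus $\mathbb E\zeta\zeta^\top=G^\star$.

Let $d=n+1$, let $\mathbf b_0,\dots,\mathbf b_n$ be the standard basis of $\mathbb R^d$, and put

$$
x_a=\sqrt{d/2}\,(\mathbf b_a+\mathbf b_n),\qquad z=\frac{\operatorname{artanh}(2/3)}{\sqrt2}\,(\zeta_0,\dots,\zeta_N,-1).
$$

Then $\|x_a\|=\sqrt d$ and $\sigma(z\cdot x_a/\sqrt d)=\zeta_a$, so $\bar G=G^\star$. The coordinates of $z$ are bounded, and all but two are independent and centered. Hence its sub-Gaussian norm is bounded uniformly in $n$.

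Now fix $n$ and $m$. The loss at each time is a continuous function of $(G,c,h^0)$, so $E$ corresponds to a closed set of such triples. As $D\to\infty$, the triple converges in law to that of Proposition 1. By the portmanteau theorem, $\limsup_{D\to\infty}\mathbb P(E)$ is at most the probability in that proposition. Also, $\lambda\ge1/4$ with probability tending to $1$. The choices of $\hat c$, $\delta$ and $m$ in Section 4, with $n$ and then $D$ large, therefore contradict the independence of $n$ asserted in [2, Theorems 2 and 3]. ∎
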